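\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bfc}{\bm{c}}
\newcommand{\bfw}{\bm{w}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\LCS}{\mathsf{LCS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}

\begin{document}
\title{Explicit Full-Length Reed-Solomon Codes over Prime Fields: Decoding
$n-o(n)$ Insertions and Deletions at Dimension $n^{1-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
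\maketitle

\begin{abstract}
Singhvi decoded a $2$-dimensional Reed-Solomon (RS) code over a field of size
$\Theta(n^3)$ from $n-3$ deletions in linear time. We show that giving up a
vanishing fraction of the radius allows the smallest possible field and an
almost linear dimension. For every prime $n$, we order $\F_n$ explicitly so
that the full-length RS code of dimension $n^{1-o(1)}$ can be decoded from
$n-o(n)$ adversarial insertions and deletions in deterministic polynomial time.
The same ordering allows dimension $\Omega(n/\log n)$ with $\Omega(n/\log n)$
errors. For fixed dimension and any fixed error fraction below one, the running
time is linear up to logarithmic factors.
\end{abstract}

\section{Introduction}
Insertion and deletion (ins-del) errors arise in DNA storage and in any system
whose receiver can lose synchronization. A deletion drops a symbol and an
insertion adds one, so the receiver no longer knows which position of the
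transmitted word a symbol came from. Codes for such errors go back to
Levenshtein~\cite{Lev}. Linear codes are attractive because they are easy to
describe and to encode, but in this model linearity costs a factor of two in
the dimension.

\begin{theorem}[Half-Singleton bound; see \cite{CGHL}]
If an $[n,k]_q$ linear code corrects $t\ge1$ ins-del errors, then
$t\le n-2k+1$.
\end{theorem}

The linear codes studied most closely in this setting are the following.

\begin{definition}[Reed-Solomon codes]
Given distinct $\alpha_1,\dots,\alpha_n\in\F_q$, the $[n,k]_q$ RS code with
evaluation vector $\bm\alpha=(\alpha_1,\dots,\alpha_n)$ consists of the words
$\bfc_f=(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\F_q[x]$ and $\deg f<k$.
It is \emph{full-length} if $n=q$.
\end{definition}

Some RS codes attain the half-Singleton bound~\cite{CST23}, and random ones
approach it over fields of size $O(n)$~\cite{CGLZ}. Decoding is harder, since
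any $k$ symbols of a random codeword are uniform and reveal nothing about their
positions. Singhvi~\cite{Sin} gave a linear-time decoder for $n-3$ deletions
when $k=2$ and $q=\Theta(n^3)$, and asked about higher dimensions.

We count field operations and operations on integers of $O(\log q)$ bits. As
in~\cite{Sin}, running times suppress factors $\operatorname{poly}(\log q)$.
Logarithms are binary.

\paragraph*{\textbf{Scope of this work}}
We reduce the field size from $\Theta(n^3)$ to $n$, raise the dimension from
$2$ to $n^{1-o(1)}$, and allow insertions, while decoding a $1-o(1)$ fraction
of the half-Singleton bound.

\begin{theorem}[Summary]\label{thm:main}
There are absolute constants $C,c>0$ with the following property. For every
sufficiently large $n$ and every prime $p\ge n$, including $p=n$, there is an
explicit evaluation vector in $\F_p^n$ whose $[n,k]_p$ RS codes can be uniquely
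and deterministically decoded from
\begin{enumerate}
\item $(1-\eta)n$ ins-del errors in time $n^{O(1)}$, whenever $0<\eta<1$ and
\[
2\le k\le n\cdot2^{-C\sqrt{\log n\,\log(2/\eta)}};
\]
\item $cn/\log n$ ins-del errors in time $n^{O(1)}$, whenever
$2\le k\le cn/\log n$;
\item $(1-\eta)n$ ins-del errors in time $O_{k,\eta}(n)$, whenever $k\ge2$ and
$0<\eta<1$ are fixed and $n$ is large enough in terms of them.
\end{enumerate}
\end{theorem}

The exponents in the running times are absolute, and in the first part $\eta$
may depend on $n$. Taking $\eta=1/\log n$ gives the parameters in the title.
For fixed $\varepsilon>0$ and $k=n^{1-\varepsilon}$, it gives
$n-n^{1-\Omega(\varepsilon^2)}$ errors. Theorem~\ref{thm:formal} states the
full trade-off.

Unlike the decoder of~\cite{Sin}, ours does not reach the half-Singleton bound
exactly. No decoder can do so at full length, since already for $k=2$ the exact
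bound requires $q=\Omega(n^3)$~\cite{CST23}. Our codes also have vanishing
rate.

\paragraph*{\textbf{Outline}}
Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:pre} attaches a
curve to each codeword and proves the algebraic facts we need.
Section~\ref{sec:dec} presents the code and its decoder, and
Section~\ref{sec:con} lists open problems.

\section{Related Works}\label{sec:rel}
\subsection{Decoding RS Codes against Substitution Errors}
Guruswami and Sudan~\cite{GS} list-decode RS codes by interpolating a
polynomial through the received points. Coppersmith and Sudan~\cite{CS}
reconstruct curves in higher dimension from randomly corrupted points.
Guruswami and Rudra~\cite{GR} bundle consecutive symbols of an RS codeword,
whose evaluation points are related by a fixed map. We use all three ideas, but
in our problem the evaluation point belonging to a received tuple is unknown.
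Interpolation through tuples of values at unknown points also appears
in~\cite{CGGMW}, as a distinguishing attack on permuted RS codewords. Our
Wronskian count is modeled on that of Guruswami and Kopparty~\cite{GK} and on
the use of vanishing orders by Corvaja and Zannier~\cite{CZ}.

\subsection{RS Codes against Ins-Del Errors}
Con, Shpilka and Tamo~\cite{CST23,CST24} attained the half-Singleton bound over
fields of size $n^{O(k)}$, and explicitly over fields of size $O(n^3)$ for
$k=2$. Qiu et al.~\cite{QZLL} lengthened the latter codes using a M\"obius
image of a projective line. Over small fields, distance bounds are known for
random RS codes~\cite{CGLZ} and for full-length $2$-dimensional
codes~\cite{BCGMY}. Liu, Tang and Zhou~\cite{LTZ} used intersections of plane
curves to order square fields explicitly, obtaining ins-del distance
$2q-\Theta(\sqrt q)$ for fixed $k$. For fixed $k$, that distance exceeds the
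one proved here.

On the algorithmic side, Zhang et al.~\cite{ZSZG} extended~\cite{Sin} to
insertions and permutations in average linear time, still with $k=2$ and
$q=\Theta(n^3)$. Our final step, voting among locally computed candidates,
follows theirs. Fan, Kuijper and Zhu decode every optimal $2$-dimensional RS
code in time $O(n^5)$~\cite{FKZ1}, and MDS codes in time
$O(n^{k+3})$~\cite{FKZ2}. The closest result for growing $k$ is due to Banerjee
et al.~\cite{BCWY}. They use list recovery to handle $t$ errors in polynomial
time when $tk=O(n)$; see also the discussion in~\cite{VHT}. For $t=\Omega(n)$
this permits only bounded $k$. For our evaluation vector,
Theorem~\ref{thm:main} permits $k=n^{1-o(1)}$ in that regime, and its second
part reaches $tk=\Omega(n^2/\log^2n)$.

\section{Notations and Preliminaries}\label{sec:pre}
Write $[s]=\{1,\dots,s\}$, and let $\LCS(\bfc,\bfw)$ be the length of a longest
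common subsequence. The least number of ins-del errors turning $\bfc$ into
$\bfw$ is $|\bfc|+|\bfw|-2\LCS(\bfc,\bfw)$.

Throughout, $p\ge n$ is prime and $K$ is an algebraic closure of $\F_p$. Fix
integers $k\ge2$, $s\ge4$ and $0\le t<n$, and put
\begin{equation}\label{eq:par}
D=\left\lceil\frac{(6sk)^{s/(s-2)}}{k}\right\rceil,\quad
E=\left\lfloor\frac{8st}{n-t}\right\rfloor,\quad
R=\binom{E+2s}{E},\quad H=E+s-1.
\end{equation}
Our standing assumption is
\begin{equation}\label{eq:cond}
n-t\ge10^5R^2kD.
\end{equation}
Since $D\ge6s$ and $R\ge E+1$, it implies $kD<p$, $2H\le p$ and $n-t\ge2s$.

\begin{definition}
A \emph{pattern} is a vector of integers $I=(i_1,\dots,i_s)$ with
$0=i_1<\dots<i_s\le H$. The \emph{window} of a word $\bfw$ with pattern $I$ at
position $j$ is $\bfw_{j+I}=(w_{j+i_1},\dots,w_{j+i_s})$.
\end{definition}

There are $\binom{H}{s-1}\le R$ patterns. Two close words share many windows.

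\begin{lemma}\label{lem:pattern}
Suppose $\bfc$ and $\bfw$ have a common subsequence of length $\Lambda\ge n-t$
that leaves at most $2t$ symbols unmatched in total. Then there are patterns
$I,J$ and at least $\Lambda/(4R)$ pairs $(j,j')$, with distinct $j$ and
distinct $j'$, such that $\bfc_{j+I}=\bfw_{j'+J}$.
\end{lemma}
\begin{proof}
There are $\Lambda-s+1\ge\Lambda/2$ runs of $s$ consecutive matched pairs. An
unmatched symbol lies inside fewer than $s$ runs, so a run contains at most
$4st/(n-t)$ unmatched symbols on average. Hence at least $\Lambda/4$ runs
contain at most $E$ of them. The two patterns of such a run are determined by
$2s-2$ nonnegative gap lengths with sum at most $E$. This leaves at most $R$
possibilities, and we take the most frequent one.
\end{proof}

\subsection{The Curve of a Polynomial}
Let $x^2-m_1x-m_0$ be a primitive polynomial over $\F_p$, with roots
$\gamma,\bar\gamma$, and let
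\[
\mu(x)=m_1+m_0/x.
\]
The matrix of $\mu$ acts on $\F_p^2\cong\F_{p^2}$ as multiplication by a
generator of $\F_{p^2}^*$. So $\mu$ permutes $\F_p\cup\{\infty\}$ in one cycle
of length $p+1$. Its fixed points are $\gamma$ and $\bar\gamma$. In the
coordinate
\[
u=(x-\gamma)/(x-\bar\gamma),
\]
the point $x=\infty$ is $u=1$, and $\mu$ is multiplication by an element
$\zeta$ of order $p+1$.

\begin{definition}
Let $f\in\F_p[x]$ have degree $d$ with $1\le d<k$, and let $I$ be a pattern.
The \emph{curve} of $(f,I)$ is
\[
\bfy=\bfy^{f,I}=(y_1,\dots,y_s),\qquad y_r=f(X_r),\qquad X_r=\mu^{i_r}(x).
\]
\end{definition}

Thus $X_1=x$. The function $y_r$ has a single pole, of order $d$, at
$x=\mu^{-i_r}(\infty)$, that is, at $u=u_r:=\zeta^{-i_r}$. These $s$ poles are
distinct. We write $\bfy(\xi)$ for the value at $x=\xi$, and do so only when
$\xi$ is not a pole.

For $e\in\N^s$, let $|e|=\sum_re_r$. Let $\cP_e\subset K[Y_1,\dots,Y_s]$
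consist of the polynomials of degree at most $e_r$ in each $Y_r$, and put
$U_e=\{F(\bfy):F\in\cP_e\}$. Clearing denominators gives
\begin{equation}\label{eq:num}
V_e:=U_e\cdot\prod_r(u-u_r)^{de_r}\subseteq K[u]_{\le d|e|}.
\end{equation}
In particular, $\dim U_e\le d|e|+1$, and a nonzero element of $U_e$ has at most
$d|e|$ zeros, counted with multiplicity.

\subsection{An Algebraic Condition}
We show that every curve $\bfy^{f,I}$ is cut out, outside a hypersurface that
does not contain it, by equations of degree $O(D)$. The first step is that for
every $f$, some choice of $e$ makes \eqref{eq:num} nearly an equality.

\begin{lemma}\label{lem:growth}
Let $B=dD$. There is $e\in\N^s$ with $|e|=D$ such that $V_e$ has codimension at
most $B/6$ in $K[u]_{\le B}$.
\end{lemma}
\begin{proof}
We start from $e=0$ and increase one coordinate at a time. At a given step, let
$M=\dim V_e$ and $g=d|e|+1-M$.

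Choose a basis of $V_e$ with distinct degrees. These are less than $p$, so the
Wronskian of the basis is nonzero: its leading coefficient is a nonzero
multiple of the Vandermonde determinant of the degrees. Its degree is the sum
of the degrees minus $\binom M2$, which is at most $Mg$.

Let $\Omega_r$ be the set of the $M$ vanishing orders at $u_r$ of nonzero
elements of $V_e$. Passing to a basis with these orders shows that the
Wronskian vanishes at $u_r$ to order at least
$\sum_{j\in\Omega_r}j-\binom M2$. Hence some $r$ satisfies
\[
\sum_{j\in\Omega_r}j\le\binom M2+\frac{Mg}{s}.
\]
Split this $\Omega_r$ into maximal arithmetic progressions of difference $d$,
and let $\nu$ be their number. A progression of length $m$ has sum at least
$d\binom m2$, so by convexity the left side is at least $\frac d2(M^2/\nu-M)$.
Put
\[
\theta=2/s,\qquad v=d+\theta g,\qquad z=d/(M+v).
\]
The two bounds give $\nu\ge Mz$.

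Now increase $e_r$ by one, and mark the new quantities with primes. The space
$V_e+y_rV_e$ has elements of every order in $\Omega_r\cup(\Omega_r-d)$, a set
of size $M+\nu$. Therefore
\[
M'\ge M(1+z),\qquad g'\le g+d-Mz=g+vz.
\]
Since $vz\le d$,
\[
\frac{v'+d}{v+d}\le1+\frac{\theta vz}{v+d}\le1+\frac{\theta z}{1+z}
\le(1+z)^\theta\le\left(\frac{M'}M\right)^\theta.
\]
So $(v+d)/M^\theta$ never exceeds its initial value $2d$. After $D$ steps,
$2d+\theta g\le2d(B+1)^\theta\le2d(B^\theta+1)$, that is, $g\le sdB^{2/s}$.
Finally, \eqref{eq:par} and $d<k$ give $B\ge(6sd)^{s/(s-2)}$, whence
$g\le B/6$.
\end{proof}

For a space $V$ of polynomials, let $V\cdot V$ be the span of the products of
two elements of $V$. The next proof uses Kronecker's correspondence between
Hankel forms of low rank and rational functions.

\begin{lemma}\label{lem:square}
Let $V\subseteq K[u]_{\le B}$ have codimension $g\le B/6$. There is a nonzero
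polynomial $Q$ of degree at most $2g$ such that $V\cdot V$ contains every
multiple of $Q$ of degree at most $B$.
\end{lemma}
\begin{proof}
Let $\lambda$ be a linear functional on $K[u]_{\le2B}$ that vanishes on
$V\cdot V$. The form $(F,G)\mapsto\lambda(FG)$ on $K[u]_{\le B}$ vanishes on
$V\times V$, so its rank is at most $2g$. Hence some nonzero $Q_\lambda$ of
degree at most $2g$ satisfies $\lambda(Q_\lambda u^j)=0$ for $0\le j\le B$.

Put $S_\lambda=\sum_{j=0}^{2B}\lambda(u^j)u^{-j-1}$. Then $Q_\lambda S_\lambda$
is a polynomial plus $O(u^{-B-2})$. So at infinity
\[
S_\lambda=\rho_\lambda+O(u^{-B-2})
\]
for a rational function $\rho_\lambda$ whose denominator has degree at most
$2g$. A nonzero rational function whose denominator has degree at most $6g$
vanishes at infinity to order at most $6g\le B$. It follows that $\rho_\lambda$
is unique and depends linearly on $\lambda$.

As $K$ is infinite, one member of the space $\{\rho_\lambda\}$ has the largest
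pole order at every point simultaneously. Its denominator $Q$ has degree at
most $2g$ and is a common denominator. Let $G$ be a multiple of $Q$ of degree
at most $B$. Then $\lambda(G)$ is the coefficient of $u^{-1}$ in $GS_\lambda$,
and hence in the polynomial $G\rho_\lambda$. So $\lambda(G)=0$ for every
$\lambda$, and $G\in V\cdot V$.
\end{proof}

\begin{proposition}\label{prop:eq}
For every curve $\bfy=\bfy^{f,I}$ there are $a\in\N^s$ with $|a|=4D+s$ and
$A\in\cP_a$ with $A(\bfy)\ne0$ for which the following hold. Write $b=d|a|$, so
that $b<5kD$, and $\cN=\{F\in\cP_a:F(\bfy)=0\}$.
\begin{enumerate}
\item $\dim U_{ja}\ge4jb/5$ for every $j\ge1$.
\item Let $\cO$ be a commutative $K$-algebra. If $\bfz\in\cO^s$ is a common
zero of $\cN$ and $A(\bfz)$ is a unit, then $\bfz=\bfy(h)$ for some $h\in\cO$.
\item If $\xi\in\F_p$ and $A(\bfy(\xi))\ne0$, then $\bfy'(\xi)\ne0$, and the
gradients of $\cN$ at $\bfy(\xi)$ span a space of dimension $s-1$.
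\end{enumerate}
\end{proposition}
\begin{proof}
Take $e$ from Lemma~\ref{lem:growth} and let $a=4e+(1,\dots,1)$. Since
$sd\le B/6$, we have $b\le25B/6$. Comparing the degrees of products of $4j$
elements of $V_e$ gives
\[
\dim U_{ja}\ge4j(\dim V_e-1)+1\ge10jB/3\ge4jb/5.
\]
This proves the first part.

Take $Q$ from Lemma~\ref{lem:square} applied to $V_e$, and put
$W=Q\prod_r(u-u_r)^{d-2de_r}$. For $r\in[s]$ and $0\le j\le d$, the function
$WX_r^j\prod_{r'}(u-u_{r'})^{2de_{r'}}$ is a polynomial multiple of $Q$ of
degree at most $B/3+sd\le B$. So there is $A_{r,j}\in\cP_{2e}$ with
$A_{r,j}(\bfy)=WX_r^j$. We use the same polynomial $A$ for all the $A_{r,0}$.

Write $f=\sum_jf_jx^j$ and
$X_r=(\kappa_1x+\kappa_2)/(\kappa_3x+\kappa_4)$, with coefficients depending on
$r$. Then $\cN$ contains
\begin{gather*}
AA_{r,j+1}-A_{r,1}A_{r,j}\quad(0\le j<d),\qquad AY_r-\sum_jf_jA_{r,j},\\
A_{r,1}(\kappa_3A_{1,1}+\kappa_4A)-A(\kappa_1A_{1,1}+\kappa_2A).
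\end{gather*}
For $\bfz$ as in the second part, put $h_r=A_{r,1}(\bfz)/A(\bfz)$ and $h=h_1$.
These equations give $z_r=f(h_r)$ and
$h_r(\kappa_3h+\kappa_4)=\kappa_1h+\kappa_2$. The elements
$\kappa_1h+\kappa_2$ and $\kappa_3h+\kappa_4$ generate the unit ideal, so the
latter is a unit. Thus $h_r=\mu^{i_r}(h)$, as required.

For the third part, differentiating $x=(A_{1,1}/A)(\bfy)$ shows that
$\bfy'(\xi)\ne0$. The gradients of $\cN$ annihilate this vector. If they
annihilate a vector $\bm v$, apply the second part to
$\bfz=\bfy(\xi)+\epsilon\bm v$ over $K[\epsilon]/(\epsilon^2)$. The formula for
$h$ gives $h=\xi+\epsilon\tau$ with $\tau\in K$, so $\bm v=\tau\bfy'(\xi)$.
\end{proof}

The following lemma plays the role of the injective ratio map in~\cite{Sin}.

\begin{lemma}\label{lem:unique}
Let $f,\tilde f\in\F_p[x]$ be nonconstant of degree less than $k$, and let
$I,J$ be patterns. Suppose $\bfy^{f,I}(\xi)=\bfy^{\tilde f,J}(\tilde\xi)$ for
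at least $5kD$ pairs $(\xi,\tilde\xi)$, with distinct $\xi$ and distinct
$\tilde\xi$. Then $f=\tilde f$.
\end{lemma}
\begin{proof}
Assume $\deg\tilde f\le\deg f$, and apply Proposition~\ref{prop:eq} to $(f,I)$.
By counting zeros, every element of $\cN$ vanishes identically on
$\bfy^{\tilde f,J}$, while $A$ is nonzero at one of the common points. The
second part, with $\cO=K(x)$, gives $\bfy^{\tilde f,J}=\bfy^{f,I}(h)$ for a
rational function $h$. In particular $\tilde f=f\circ h$, so $h$ has degree
one.

For each $r$, the M\"obius map $h_r=\mu^{i_r}\circ h\circ\mu^{-j_r}$ satisfies
$\tilde f=f\circ h_r$. So $h_r$ fixes $\infty$, is affine, and sends the mean
of the roots of $\tilde f$ to the mean of the roots of $f$. Both means lie in
$\F_p$, so their $u$-coordinates $\tilde\omega$ and $\omega$ lie in
$K\setminus\{0,1\}$. Writing $h$ in the coordinate $u$, we obtain
\[
h(\zeta^{-j_r})=\zeta^{-i_r},\qquad
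h(\tilde\omega\zeta^{-j_r})=\omega\zeta^{-i_r}\qquad(r\in[s]).
\]
The M\"obius maps $h(\tilde\omega u)$ and $\omega h(u)$ agree at $s\ge3$
points, so they are equal. Hence $h$ permutes $\{0,\infty\}$. As $h(1)=1$,
either $h(u)=u$ or $h(u)=1/u$. The second case gives $\zeta^{i_2+j_2}=1$,
contrary to $0<i_2+j_2\le2H\le p$. So $h$ is the identity and $\tilde f=f$.
\end{proof}

\section{Our Decoding Algorithm}\label{sec:dec}
We list the field along an orbit of $\mu$. This sequence is the inversive
congruential generator of Eichenauer and Lehn~\cite{EL}.

\begin{construction}\label{con:code}
For a prime $p\ge n$ and a primitive polynomial $x^2-m_1x-m_0$ over $\F_p$, let
$\alpha_j=\mu^j(\infty)$ for $j\in[n]$. That is,
\[
\alpha_1=m_1,\qquad\alpha_{j+1}=m_1+m_0/\alpha_j.
\]
\end{construction}

The $\alpha_j$ are distinct elements of $\F_p$, and exhaustive search finds
$m_0,m_1$ in time $\operatorname{poly}(p)$.

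\begin{example}
For $p=n=5$ and the polynomial $x^2-x-3$, we get $\bm\alpha=(1,4,3,2,0)$.
\end{example}

With this ordering, the windows of a nonconstant codeword lie on its curves:
\begin{equation}\label{eq:window}
(\bfc_f)_{j+I}=\bfy^{f,I}(\alpha_j)\qquad(1\le j\le n-i_s).
\end{equation}

\begin{corollary}\label{cor:dist}
Under \eqref{eq:cond}, every word is within $t$ ins-del errors of at most one
codeword.
\end{corollary}
\begin{proof}
Otherwise two distinct codewords have a common subsequence of length $n-t$.
Neither is constant, because a nonconstant codeword contains each value fewer
than $k$ times. Lemma~\ref{lem:pattern} and \eqref{eq:window} give at least
$(n-t)/(4R)\ge5kD$ pairs as in Lemma~\ref{lem:unique}, a contradiction.
\end{proof}

We first find a curve from a short list of points, most of which may be wrong.
We then apply this procedure to the windows of the received word.

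\subsection{Curve-Finding Algorithm}
A \emph{branch} of $\bfy$ is a vector of power series $\bfy(\xi+\psi(\tau))$,
where $\xi\in\F_p$ is not a pole and $\psi\in\tau\F_p[[\tau]]$ has nonzero
linear coefficient. We can recover $f$ from a branch without knowing $\xi$ or
$\psi$.

\begin{lemma}\label{lem:branch}
Given $d=\deg f$, $i_2$, $i_3$ and a branch of $\bfy^{f,I}$ modulo
$\tau^{2k^2}$, one can compute $f$ deterministically in time $k^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\pi_r=\mu^{-i_r}(\infty)$, so that $\pi_1=\infty$.

\textbf{Step I: $y_1$ and $y_2$ generate $\F_p(x)$.}
By L\"uroth's theorem, $K(y_1,y_2)=K(h)$ for some $h\in K(x)$. Each of
$y_1,y_2$ has only one pole, so each of $\pi_1,\pi_2$ is the only point in its
fiber of $h$. We may therefore take $h=(x-\pi_2)^m$, and $f$ is a polynomial in
$h$. If $m\ge2$, the mean of the roots of $f$ is $\pi_2=\mu^{-i_2}(\infty)$.
The same argument for $y_2=f(X_2)$, in the coordinate $X_2$, shows that this
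mean is $\mu^{i_2}(\infty)$. This is impossible, since $0<2i_2\le p$. So $m=1$,
and $1,y_2,\dots,y_2^{d-1}$ is a basis of $\F_p(x)$ over $\F_p(y_1)$. The
extension is separable because $d<p$.

\textbf{Step II: a model of this field.}
Eliminating $x$ by a resultant shows that $y_1,y_2$ satisfy a nonzero relation
of degree at most $d$ in each. Any such relation gives the minimal polynomial
of $y_2$ over $\F_p(y_1)$. Next, the monomials $y_1^iy_2^j$ with $i\le d$ and
$j<d$ span a space $V$ of dimension $d(d+1)$. By \eqref{eq:num},
$\dim(V+y_3V)\le2d^2+1<2\dim V$. Hence $G_0y_3=G_1$ for some nonzero
$G_0,G_1\in V$.

A candidate for either relation is a function with at most $2d^2$ poles. So it
vanishes identically exactly when it vanishes on the branch modulo
$\tau^{2k^2}$. Linear algebra thus finds both relations. We can now compute in
$\F_p(x)$ in the basis of Step I, and we know $y_3$ in this basis.

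\textbf{Step III: the ring $\F_p[x]$.}
This ring is the integral closure of $Z=\F_p[y_1]$. We compute it by the
Round~2 method of Zassenhaus (see~\cite[Section 6.1]{Coh}). Multiply $y_2$ by
the leading coefficient of its relation to obtain an integral element $y_2^*$.
Let $\cO_0=Z[y_2^*]$, and let $\Delta\ne0$ be its discriminant. Then
$\deg\Delta=d^{O(1)}$ and $\cO_0\subseteq\F_p[x]\subseteq\Delta^{-1}\cO_0$.

Starting from $\cO=\cO_0$, let $\mathfrak r$ be the radical of $\Delta\cO$, and
replace $\cO$ by the ring $\{v:v\mathfrak r\subseteq\mathfrak r\}$. This ring
is integral over $Z$. It is larger than $\cO$ unless $\cO=\F_p[x]$. Indeed, a
power of $\mathfrak r$ annihilates $\F_p[x]/\cO$, so if this quotient is
nonzero, some $v\in\F_p[x]\setminus\cO$ has $v\mathfrak r\subseteq\cO$. Each
element of $v\mathfrak r$ has a power in $\Delta^2\F_p[x]\subseteq\Delta\cO$,
so $v\mathfrak r\subseteq\mathfrak r$.

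There are at most $d\deg\Delta$ enlargements. Each is linear algebra over
$\F_p$ in dimension $d^{O(1)}$, since $\mathfrak r/\Delta\cO$ is the kernel of
the linear map $v\mapsto v^{p^j}$ on $\cO/\Delta\cO$ once
$p^j\ge d\deg\Delta$. We obtain $d^{O(1)}$ generators of the $Z$-module
$\F_p[x]$, each of degree $d^{O(1)}$ in $x$.

\textbf{Step IV: the coordinate $x$.}
The degree in $x$ of $v\in\F_p[x]$ is the degree in $y_1$ of its norm. If
$v,v'$ have the same degree, the ratio of their leading coefficients is the
value of $\operatorname{Tr}(v/v')/d$ at $y_1=\infty$. Both can be computed in
our model. While two generators have degrees congruent modulo $d$, cancel the
leading term of one of largest degree using the other times a monomial in
$y_1$, and discard zeros. Degrees only decrease, so this takes polynomial time.

At the end, the degree of every nonzero element of $\F_p[x]$ is the degree of a
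generator plus a nonnegative multiple of $d$. So if $d\ge2$, some generator
$x^*=\beta_1x+\beta_0$ has degree one. If $d=1$, take $x^*=y_1$. The minimal
polynomial of $x^*$ over $\F_p(y_1)$ gives the polynomial $f^*$ with
$y_1=f^*(x^*)$. A change of basis then expresses $y_2$ and $y_3$ as rational
functions of $x^*$. Their reduced denominators are
$(x^*-\beta_1\pi_r-\beta_0)^d$ for $r=2,3$. As $d<p$ and $\pi_2\ne\pi_3$ are
known, these determine $\beta_0$ and $\beta_1$. Finally,
$f(x)=f^*(\beta_1x+\beta_0)$.
\end{proof}

It remains to obtain a branch from noisy points. Wrong points can prevent the
interpolated equations from isolating the curve. We therefore repeatedly remove
points that impose independent conditions. Few points of the curve are lost in
each round, because together they impose few conditions.

\begin{algorithm}[ht]
\caption{Curve-Finding Algorithm}\label{alg:curve}
\DontPrintSemicolon
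\KwIn{An integer $\sigma\ge1$ and a list $S$ of at most $\sigma T$ points of
$\F_p^s$, where $T=80\sigma kD$}
\KwOut{A set of nonconstant polynomials of degree less than $k$}
Set $\ell=8\sigma$\;
\ForEach{$a\in\N^s$ with $|a|=4D+s$}{
 Set $S'=S$\;
 \While{$S'$ is not empty}{
  Compute a basis, with coefficients in $\F_p$, of the space $\cI$ of
  polynomials in $\cP_{\ell a}$ that vanish on $S'$\;
  \ForEach{$P\in S'$ at which the gradients of $\cI$ have rank $s-1$}{
   Choose basis elements $F_1,\dots,F_{s-1}$ and a coordinate $Y_r$ whose $s$
   gradients at $P$ are independent\;
   By Hensel lifting from $P$, solve $F_1=\dots=F_{s-1}=0$, $Y_r=P_r+\tau$
   modulo $\tau^{2k^2}$\;
   Run Lemma~\ref{lem:branch} on the solution for all $1\le d<k$ and
   $0<i_2<i_3\le H$, and output the results\;
  }
  Remove from $S'$ a maximal sublist whose evaluation functionals on
  $\cP_{\ell a}$ are linearly independent\;
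 }
}
\end{algorithm}

A call to Lemma~\ref{lem:branch} is discarded if it fails, exceeds its time
bound, or does not return a polynomial of degree $d$.

\begin{theorem}\label{thm:curve}
Under \eqref{eq:cond}, Algorithm~\ref{alg:curve} runs in time
$(2\sigma)^{O(s)}(kH)^{O(1)}$. It outputs every nonconstant $f$ of degree less
than $k$ for which, for some pattern $I$, at least $T$ entries of $S$ have the
form $\bfy^{f,I}(\xi)$ with distinct $\xi\in\F_p$.
\end{theorem}
\begin{proof}
Call these entries \emph{correct}. Take $a,A,b,\cN$ from
Proposition~\ref{prop:eq}, and consider the iteration for this $a$. Note that
$T/2=5\ell kD>\ell b$.

\textbf{Step I: a list of small rank.}
Let $S_j$ be the list after $j$ removals. Its \emph{rank} is the dimension of
the span of its evaluation functionals on $\cP_{\ell a}$. Each removal takes at
most $\dim U_{\ell a}\le\ell b+1$ correct entries. So for
$m=\lfloor T/(2\ell b+2)\rfloor$, the list $S_m$ has at least $T/2$ correct
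entries. The ranks of $S_0,\dots,S_m$ are nonincreasing and sum to at most
$|S|$. Hence
\begin{equation}\label{eq:rank}
\operatorname{rank}S_m\le\frac{\sigma T}{m+1}<2\sigma(\ell b+1).
\end{equation}

\textbf{Step II: separating the curve.}
Let $S^*$ be the set of points of $S_m$ that are not common zeros of $\cN$. We
claim that some $G\in\cP_{(\ell-1)a}$ vanishes on $S^*$ and has $G(\bfy)\ne0$.

Suppose not. Since $K$ is infinite, some $F_0\in\cN$ has no zero in $S^*$. Let
$h_j$ be the dimension of the space of functions that $\cP_{ja}$ induces on
$S^*$. For $1\le j<\ell$, our supposition makes $F|_{S^*}\mapsto F(\bfy)$ a
well-defined map from this space onto $U_{ja}$. Its kernel contains the
restriction of $F_0\cP_{(j-1)a}$, which has dimension $h_{j-1}$. Thus
$h_j\ge h_{j-1}+4jb/5$. Summing and using $\ell-1\ge7\sigma$ gives
\[
\operatorname{rank}S_m\ge h_{\ell-1}\ge\tfrac25\ell(\ell-1)b
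\ge\tfrac{14}5\sigma\ell b\ge2\sigma(\ell b+1),
\]
contrary to \eqref{eq:rank}. This proves the claim.

\textbf{Step III: lifting.}
Consider the round with $S'=S_m$. Every element of $\cI$ vanishes at more than
$\ell b$ correct entries, so it vanishes identically on $\bfy$. Also
$G\cN\subseteq\cI$. The nonzero function $(GA)(\bfy)$ has at most $\ell b$
zeros, so some correct entry $P=\bfy(\xi)$ of $S_m$ has $G(P)A(P)\ne0$.

For $F\in\cN$ we have $\nabla(GF)(P)=G(P)\nabla F(P)$. By
Proposition~\ref{prop:eq}, the gradients of $\cI$ at $P$ therefore have rank
exactly $s-1$, with kernel spanned by $\bfy'(\xi)$. The chosen coordinate then
satisfies $y_r'(\xi)\ne0$, so $y_r(\xi+\psi(\tau))=P_r+\tau$ defines a branch.
This branch solves the lifted system. By uniqueness in Hensel's lemma it is the
computed solution, and Lemma~\ref{lem:branch} returns $f$.

\textbf{Running time.}
We have $D/s\le12(6sk)^{2/(s-2)}$, so $(D/s)^s\le12^s(6sk)^4$. There are at
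most $\binom{5D+s}s\le2^{O(s)}(D/s)^s$ choices of $a$. By the AM-GM inequality,
$\dim\cP_{\ell a}\le(5\ell D/s+1)^s$. Both quantities are
$(2\sigma)^{O(s)}k^{O(1)}$, and the algorithm is polynomial in them, $|S|$,
$k$ and $H$.
\end{proof}

\subsection{Decoding Algorithm with Linear Dependence on the Length}
We cut the list of received windows into pieces whose size depends only on $k$,
$s$ and $R$. Many pieces will yield the transmitted polynomial. A vote then
leaves few candidates to compare with the whole received word.

\begin{algorithm}[ht]
\caption{Ins-Del Decoding Algorithm}\label{alg:main}
\DontPrintSemicolon
\KwIn{A received word $\bfw$ of length $n'$}
\KwOut{The transmitted codeword}
Set $\sigma=32R$, $T=80\sigma kD$ and $L=\sigma T$\;
Take a most frequent symbol of $\bfw$, as a constant polynomial, as a
candidate\;
\ForEach{pattern $J$}{
 Cut the list $(\bfw_{j+J})_{1\le j\le n'-j_s}$ into pieces of length $L$, the
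 last possibly shorter\;
 Run Algorithm~\ref{alg:curve} on each piece\;
 Add as candidates the polynomials output by at least $n'/(16RL)$ pieces\;
}
\Return{$\bfc_f$ for a candidate $f$ with $n+n'-2\LCS(\bfc_f,\bfw)\le t$}
\end{algorithm}

\begin{theorem}[Formal]\label{thm:formal}
Let $p\ge n$ be prime, and let $k\ge2$, $s\ge4$ and $0\le t<n$ satisfy
$n-t\ge10^5R^2kD$, with $D$ and $R$ as in \eqref{eq:par}. Then
Algorithm~\ref{alg:main} decodes the $[n,k]_p$ RS code of
Construction~\ref{con:code} from any $t$ or fewer ins-del errors, in
deterministic time $n\cdot(2R)^{O(s)}k^{O(1)}$. The implied constants are
absolute.
\end{theorem}
\begin{proof}
Let $\bfc_f$ be transmitted, and put $\Lambda=\LCS(\bfc_f,\bfw)$. From
$(n-\Lambda)+(n'-\Lambda)\le t<n$ we get $\Lambda\ge n-t$ and
$n'<2\Lambda\le2n$. By Corollary~\ref{cor:dist}, it suffices to show that $f$
is a candidate. If $f$ is constant, it fills more than half of $\bfw$, so it is
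a candidate.

Otherwise, take $I,J$ from Lemma~\ref{lem:pattern}. By \eqref{eq:window}, at
least $n'/(8R)$ entries of the list for $J$ are correct for $(f,I)$. Since
$n'\ge n-t\ge L$, there are at most $2n'/L$ pieces. Those with fewer than $T$
correct entries contain at most $2n'T/L=n'/(16R)$ correct entries in total. So
at least $n'/(16RL)$ pieces have at least $T$ correct entries. Each of them
outputs $f$ by Theorem~\ref{thm:curve}, so $f$ is a candidate.

Since $H\le R+s$, the time and the output size for one piece are bounded by
some $\Gamma=(2R)^{O(s)}k^{O(1)}$. For each of the at most $R$ patterns, at
most $32R\Gamma$ polynomials survive the vote. Encoding one of them takes time
$O(kn)$, and its codeword has at most $kn'$ pairs of equal symbols with
$\bfw$. The algorithm of Hunt and Szymanski~\cite{HS} computes the LCS of two
words of length $O(n)$ with $m$ such pairs in time $O((m+n)\log n)$. The
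constant candidate is tested by counting. The time bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $6sk\le n$, then \eqref{eq:par} and $s\ge4$ give
\begin{equation}\label{eq:kD}
kD\le12sk\,n^{4/s}.
\end{equation}
For $t=\lfloor(1-\eta)n\rfloor$ we have $E\le8s/\eta$, and hence
$R\le(14/\eta)^{2s}\le2^{8s\lambda}$, where $\lambda=\log(2/\eta)$.

For the first part we may assume $\lambda\le\log n$, as otherwise no $k$
qualifies. Take $s=4\lceil\sqrt{(\log n)/\lambda}\,\rceil$. By \eqref{eq:kD},
both $6sk\le n$ and \eqref{eq:cond} hold for $k$ up to
\[
n\cdot2^{-O(s\lambda+(\log n)/s)}=n\cdot2^{-O(\sqrt{\lambda\log n})}.
\]
Moreover, $(2R)^{O(s)}=2^{O(s^2\lambda)}=n^{O(1)}$.

For the second part take $s=\lceil\log n\rceil$. If $t<n/(9s)$, then $E=0$ and
$R=1$. By \eqref{eq:kD}, $kD\le192sk$, so \eqref{eq:cond} holds for
$k,t\le cn/\log n$ when $c$ is small enough. Here
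$(2R)^{O(s)}=2^{O(s)}=n^{O(1)}$.

For the third part take $s=4$. Then $R$ and $D$ are bounded in terms of $k$ and
$\eta$.
\end{proof}

\section{Conclusion}\label{sec:con}
Ordering a prime field along an orbit of a M\"obius map places the windows of
every nonconstant RS codeword on rational curves that can be recovered from
noisy points. This gives full-length codes of dimension $n^{1-o(1)}$ that are
decodable from $n-o(n)$ ins-del errors in polynomial time. Two questions
remain.
\begin{enumerate}
\item \textbf{Constant Rate.} Condition \eqref{eq:cond} forces
$k=O(n/\log n)$. Can RS codes of constant rate over fields of size $O(n)$ be
decoded in polynomial time from a constant fraction of ins-del errors?
\item \textbf{Small Characteristic.} Our use of Wronskians and of means of
roots needs large characteristic. Does Theorem~\ref{thm:main} have an analogue
for full-length codes over $\F_{2^m}$?
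\end{enumerate}

\end{document}
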